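# The Clique Partitioning Problem: Facets with Large Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

The clique partitioning problem asks for a partition of the vertices of an edge-weighted complete graph $K_n$ that maximizes the weight inside the classes. Its polytope $P$ has dimension $d=\binom n2$. Oosten, Rutten, and Spieksma studied the facets of $P$ that have right-hand side 1 or 2 when written with coprime integer coefficients. In this paper, we determine how large the right-hand side can be and how often large values occur. The largest right-hand side is $n^{(1+o(1))d}$. Up to the $o(1)$ term, this is Hadamard's bound for arbitrary 0/1 polytopes of dimension $d$. For every fixed $0\le t<1$, the number of facets with right-hand side at least $n^{td}$ is $n^{(3/2-t+o(1))d}$. With the largest absolute coefficient in place of the right-hand side, both results also hold for the cut polytope and for partitions into at most $k\ge2$ cliques. As a consequence, the triangle relaxation of $P$ has Chvátal rank at least $(1/4-o(1))n^2$.

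**Keywords:** polyhedral combinatorics; clique partitioning; cut polytope; facets

## 1. INTRODUCTION

A partition of the vertices of $K_n$ is represented by the vector $x\in\{0,1\}^d$, $d=\binom n2$, in which $x_{ij}=1$ precisely when $i$ and $j$ lie in the same class. These vectors are the 0/1 solutions of the triangle inequalities
$$x_{ij}+x_{il}-x_{jl}\le 1\qquad\text{for all distinct } i,j,l. \tag{1}$$
Their convex hull is the *clique partitioning polytope* $P$. For $2\le k\le n$, let $P_{n,k}$ be the convex hull of the partitions with at most $k$ classes. Thus $P_{n,n}=P$, and $x\mapsto\mathbf 1-x$ maps $P_{n,2}$ onto the cut polytope. All these polytopes are full-dimensional. Each facet therefore has a unique inequality $a^Tx\le a_0$ in which the entries of $a$ are coprime integers, and we always use this form.

Oosten, Rutten, and Spieksma [21] ordered the facets of $P$ by their right-hand side $a_0$ and treated the cases $a_0=1$ and $a_0=2$. They observed that the coefficients are unbounded as $n$ grows, and they developed *patching* procedures that assemble large facets from small ones. This suggests two questions. How far must such a classification go before it describes $P$? And how are the facets distributed along the way? We answer both to first order in the exponent.

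Section 2 gives the upper bounds, which are short. Section 3 presents a patching procedure that combines vertices of many auxiliary polyhedra, called modules, into one facet. Section 4 constructs a module with many vertices. Section 5, the main part of the argument, constructs modules whose vertices have very large denominators. Section 6 proves the results stated below, and Section 7 concludes.

### Related Literature

Facets of $P$ and their composition were first studied by Grötschel and Wakabayashi [13, 14]. For further classes, see [8, 16, 21], and for the cut polytope, see [10].

By Hadamard's inequality, the facet coefficients of a full-dimensional 0/1 polytope in $\mathbb R^d$ are at most $d^{d/2}$. The matrices of Håstad [15] and of Alon and Vũ [2] give specially designed polytopes that reach this bound up to a factor $2^{O(d)}$; see Ziegler [24]. Podolskii [22] proved related lower bounds for the weights of polynomial threshold functions. We are not aware of an earlier lower bound even of order $2^{\Omega(d)}$ for the facet coefficients of $P$ or of the cut polytope.

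Ziegler [24] proposed random polytopes and cut polytopes as candidates for having superexponentially many facets. The random case was settled by Bárány and Pór [4]; see also Friedland [12]. Castillo and Ferroni [7] constructed 0/1 polytopes with $(d-O(\log d))!$ facets. Avis, Devroye, and Deza [3] determined the volume of the cut polytope up to a factor $2^{O(d)}$. Chvátal, Cook, and Hartmann [9] gave a lower bound, linear in $n$, on the Chvátal rank of the triangle formulation of the maximum cut problem. Techniques taken from elsewhere are credited where they are used.

### 1.1. Results

**Theorem 1.1.** *As $n\to\infty$, the following hold uniformly for $2\le k\le n$.*

(i) *The maximum of $\|a\|_\infty$ over the facets of $P_{n,k}$ is $n^{(1+o(1))d}=d^{(1/2+o(1))d}$.*

(ii) *For fixed $0\le t<1$, the number of facets of $P_{n,k}$ with $\|a\|_\infty\ge n^{td}$ is $n^{(3/2-t+o(1))d}$.*

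*For $P$, both statements also hold with $a_0$ in place of $\|a\|_\infty$.*

Thus almost all facets of $P$ have right-hand side $n^{o(d)}$. The remaining ones are nevertheless an obstacle for cutting planes.

**Corollary 1.2.** *Fix $0\le t<1$. Let $Ax\le b$ be an integral system that defines a polytope with integer hull $P_{n,k}$, and let all entries of $A$ have absolute value at most $n^{td}$. Then its Chvátal rank is at least $(1-t-o(1))d/2$. In particular, system (1) with $0\le x\le\mathbf 1$ has rank at least $(1/4-o(1))n^2$.*

### 1.2. Notation

We write $[m]=\{1,\dots,m\}$. The *denominator* $\operatorname{den}(w)$ of a rational vector is the least positive integer $\lambda$ for which $\lambda w$ is integral. For a tuple of vectors, it is the denominator of their concatenation. For a matrix, $\|\cdot\|_2$ is the spectral norm. A *quadratic* is a polynomial of degree at most 2. Throughout, $n$ is sufficiently large.

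## 2. UPPER BOUNDS

**Lemma 2.1.** *Every facet of $P_{n,k}$ has $\|a\|_\infty\le d^{d/2}$. The sum of $\|a\|_\infty$ over all facets is at most $2^{O(d)}n^{3d/2}$.*

**Proof.** Take $d$ affinely independent vertices of a facet and subtract one of them from the others. The signed maximal minors of the resulting $0,\pm1$ matrix form a nonzero integer multiple of $a$. Hadamard's inequality gives the first claim. It also follows that the facet has $(d-1)$-dimensional volume at least $\|a\|_2/(d-1)!$.

For uniformly random $\sigma\in\{\pm1\}^n$, the point $x_{ij}=(1+\sigma_i\sigma_j)/2$ lies in $P_{n,k}$. Its slack $s(\sigma)=a_0-a^Tx$ is nonnegative, so
$$|a_{ij}|/2=|\mathbb E[s(\sigma)\sigma_i\sigma_j]|\le \mathbb E[s(\sigma)].$$
The last quantity is the slack at $\frac12\mathbf 1$. Hence the pyramid over the facet with apex $\frac12\mathbf 1$ has volume at least $\|a\|_\infty/(2\,d!)$. These pyramids have disjoint interiors, which gives $\sum\|a\|_\infty\le 2\,d!\operatorname{vol}(P)$.

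We bound the volume through the semidefinite relaxation, as in [3]. For $x\in P$, the symmetric matrix with unit diagonal and entries $x_{ij}$ is positive semidefinite. Its leading $j\times j$ block has determinant at most 1. Given this block, the first $j$ entries of the next column therefore lie in an ellipsoid whose volume is at most that of the unit ball. Consequently,
$$\operatorname{vol}(P)\le\prod_{j<n}(2\pi e/j)^{j/2}\le2^{O(d)}n^{-d/2}.$$
Finally, $d!\le n^{2d}$. ∎

**Lemma 2.2.** *Every facet of $P$ other than a nonnegativity constraint satisfies $a_0/d\le\|a\|_\infty\le d\,a_0$.*

**Proof.** The first inequality follows by evaluating $a^Tx$ at a vertex of the facet. Since $P$ contains the origin and the unit vectors, $a_0\ge0$ and $a_{ij}\le a_0$. Some vertex of the facet has $x_{ij}=1$, so $a_{ij}\ge a_0-(d-1)a_0$. ∎

## 3. A PATCHING PROCEDURE

The procedures of [21] combine inequalities on a face of $P$ and then lift the result. We follow the same plan, but our ingredients are vertices of auxiliary polyhedra.

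### 3.1. Faces and Circuits

The partitions into two classes that separate vertices $n-1$ and $n$ form a face of $P_{n,k}$. It is obtained by imposing $x_{n-1,n}=0$ and then $x_{i,n-1}+x_{in}=1$ for $i\le n-2$. Its vertices correspond to all $\xi\in\{0,1\}^{n-2}$, through
$$x_{in}=\xi_i,\qquad x_{i,n-1}=1-\xi_i,\qquad x_{ij}=1-\xi_i-\xi_j+2\xi_i\xi_j. \tag{2}$$
So the affine functions on this face are exactly the quadratics in $\xi$.

Call a set of 0/1 vectors *exposed* if it is the zero set of a quadratic that is nonnegative on all 0/1 vectors. By (2), exposed sets give faces of $P_{n,k}$. If $f$ exposes $X$ and a quadratic $g$ is nonnegative on $X$, then the zeros of $g$ in $X$ are exposed by $g$ plus a large multiple of $f$.

A *description of size $z$* of a set of bit strings is an exposed set in $z$ variables whose projection onto some of the variables is the given set. Simulating circuits by faces is a known idea; see Maksimenko [19]. We need the following facts.

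1. A linear equation needs no new variables, because its square is nonnegative. The relation $\xi_3=\xi_1\xi_2$ is exposed by $\xi_1\xi_2-2\xi_1\xi_3-2\xi_2\xi_3+3\xi_3$. Hence a Boolean circuit costs $O(1)$ variables per gate.
2. A parity condition on $m$ variables costs $O(\log m)$ new variables, namely the binary digits of half their sum.
3. Reading from a fixed table of $m$ words of $\ell$ bits costs $O(m+\ell)$ variables: encode the index as a unit vector, of which the word is a linear function. For an $m\times m$ table the cost is $O(m\ell)$: read a whole row, then select one word by a circuit.
4. A union of nonempty sets is described by placing their descriptions side by side and selecting one output by a circuit.

### 3.2. From Vertices to Facets

Let $\Gamma$ be a simple graph, whose nodes we call *slots*. Each slot $\sigma$ owns one or more *blocks* of $m_\sigma$ vertices. All blocks are disjoint, and $U$ is their union. Let $H$ be the set of pairs of vertices that lie in adjacent slots, and let $H[T]$ be the set of those pairs contained in $T\subseteq U$.

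Let $\mathcal T$ be a family of subsets of $U$, including $\emptyset$, each of which meets at most one block per slot. A member of $\mathcal T$ is encoded by giving, for every $\sigma$, a unit vector $(\gamma_{\sigma\alpha})_\alpha$ that selects a block $\alpha$, and a pattern $o_\sigma\in\{0,1\}^{m_\sigma}$ in that block. Put
$$\Omega(\mathcal T)=\{w\in\mathbb R^H\mid w(H[T])\le1\text{ for all }T\in\mathcal T\},$$
where $w(H[T])$ is the sum of $w$ over $H[T]$.

**Theorem 3.1.** *Patching. Let $X$ be an exposed set in $z$ variables, including $\gamma$ and $o$, whose points encode exactly the members of $\mathcal T$. If $n\ge|U|+3z+4$, there is an injection from the vertices $w$ of $\Omega(\mathcal T)$ to the facets of $P_{n,k}$ such that $2\|a\|_\infty\ge\operatorname{den}(w)$.*

**Proof.** A *switch* is a 0/1 vector $(\tau,(g_\sigma)_\sigma)$ in which either all entries are 1, or $\tau=0$ and $g$ is the incidence vector of a stable set of $\Gamma$. The switches form an exposed set: first impose $\tau(1-g_\sigma)=0$ for all $\sigma$, and then $g_\sigma g_\rho-\tau=0$ for all edges $\sigma\rho$.

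Take a point $c\in X$ and two switches $(\tau,g)$ and $(\tau',g')$, and define
$$o'_\sigma=g'_\sigma o_\sigma,\qquad o''_\sigma=g_\sigma o'_\sigma,\qquad \xi_{\sigma\alpha}=\gamma_{\sigma\alpha}o''_\sigma .$$
Here $\xi_{\sigma\alpha}$ is the vector of variables of block $\alpha$ of slot $\sigma$. This uses at most $|U|+3z+2$ variables, and we set any remaining ones to 0. The resulting set $Y$ is exposed, so it is the vertex set of a face of $P_{n,k}$.

For a vertex $w$ of $\Omega(\mathcal T)$, consider
$$f_w=\tau\tau'-\sum_{ij\in H}w_{ij}\xi_i\xi_j .$$
On $Y$, it vanishes when $\tau\tau'=0$. Otherwise it equals $1-w(H[T])\ge0$, where $c$ encodes $T$. It is positive for $T=\emptyset$. Its zeros in $Y$ thus form a strictly smaller face. Some facet of $P_{n,k}$ contains this smaller face but not all of $Y$.

Let $F$ be the slack of that facet, written as an integer quadratic by (2). Let $\lambda$ be its coefficient of $\tau\tau'$, so that $|\lambda|\le2\|a\|_\infty$. Eliminate $o''$ from $F$ by the identity $o''_\sigma=\sum_\alpha\xi_{\sigma\alpha}$, and reduce $F$ to multilinear form. We now use the two switches in turn.

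First fix $c$ and $(\tau',g')$, and put $\xi'_{\sigma\alpha}=\gamma_{\sigma\alpha}o'_\sigma$. Substituting $\xi_{\sigma\alpha}=g_\sigma\xi'_{\sigma\alpha}$ and $g_\sigma^2=g_\sigma$ makes $F$ a multilinear quadratic in $(\tau,g)$. It vanishes when $\tau=0$ and $g$ is stable. Hence its only monomials without $\tau$ are the $g_\sigma g_\rho$ with $\sigma\rho$ an edge. These arise from the monomials $g_\sigma g_\rho$, $g_\sigma\xi_j$, $g_\rho\xi_i$, and $\xi_i\xi_j$ of $F$, with $i$ in slot $\sigma$ and $j$ in slot $\rho$. The coefficient of $\tau$ in $F$ is affine in the other variables. So, on the points of $Y$ with $\tau=1$,
$$F=\ell(c,\tau',g',o',\xi')-\sum_{ij\in H}\hat w_{ij}\xi'_i\xi'_j .$$
Here $\hat w$ is an integer vector read off from $F$, and $\ell$ is an affine function in which $\tau'$ has coefficient $\lambda$.

Next, for fixed $c$, the function $\ell$ is affine in $(\tau',g')$. It vanishes when $\tau'=0$ and $g'$ is zero or a unit vector, since both $F$ and the sum vanish there. Thus $\ell=\lambda\tau'$. When $\tau=\tau'=1$, we obtain $F=\lambda-\hat w(H[T])$.

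In particular, $\hat w(H[T])=\lambda$ for every $T$ that is tight at $w$. As $w$ is a vertex, $\hat w=\lambda w$. Therefore $F=\lambda f_w$ on $Y$, and $\lambda\ne0$ by the choice of the facet. It follows that $\operatorname{den}(w)$ divides $\lambda$, and that the facet determines $w=\hat w/\lambda$. ∎

### 3.3. Modules

Fix $0<\varepsilon<1/10$. Let $m=2^\mu$ satisfy $n^{1-\varepsilon}/2<m\le n^{1-\varepsilon}$, and put
$$r=\lfloor\sqrt\mu\rfloor,\quad R=2^{r-1},\quad s=r^{2r},\quad \kappa=\Big\lfloor\frac{(1-\varepsilon)n}{sm}\Big\rfloor,\quad M=\kappa^2\binom{r^2}{2}^{r}.$$
Until Section 6, asymptotic notation refers to $n\to\infty$ with $\varepsilon$ fixed. We have $R,s=m^{o(1)}$, $R/\log n\to\infty$, and $M=n^{2\varepsilon+o(1)}$. Moreover,
$$MRm^2=\tfrac12(\kappa sm)^2(1-r^{-2})^r=((1-\varepsilon)^2+o(1))\,d. \tag{3}$$

A *module* is a system of inequalities in $R$ real $m\times m$ matrices $W_1,\dots,W_R$, called *registers*. Each inequality has the form
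$$\sum_{l=1}^R x_l^TW_ly_l\le h,\qquad x_l,y_l\in\{0,1\}^m,\quad h\in\mathbb Z,\quad |h|<2^{\mu^3}. \tag{4}$$
A vertex of a module is a vertex of its polyhedron. A family of modules, indexed by strings of $O(\log n)$ bits, is *succinct* if the set of tuples $(\text{index},x_1,y_1,\dots,x_R,y_R,h)$ has a description of size $m^{1+o(1)}$.

**Corollary 3.2.** *Select $M$ members of a succinct family, with repetitions allowed. There is an injection from the $M$-tuples $w$ of their vertices to the facets of $P_{n,k}$ such that $2\|a\|_\infty\ge\operatorname{den}(w)$.*

**Proof.** We decompose a nearly complete graph into induced matchings, in the manner of [1, 5]. The slots are the $s$ words in $[r^2]^r$, and two words are adjacent if they differ in every position. Each slot has $\kappa$ blocks of size $m$.

A *box* is a product of $r$ two-element subsets of $[r^2]$. Each box induces a matching with $R$ edges, and each edge lies in exactly one box. Choose a box and a pair $(\alpha,\alpha')\in[\kappa]^2$. Use block $\alpha$ in the slots of the box with the smaller first letter, and block $\alpha'$ in its other slots. The pairs of $H$ within these blocks form $R$ registers. The $M$ possible choices partition $H$, and we assign one module to each.

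To supply constants, add two slots that are adjacent only to each other. Each has a single block, of size $1$ and $2\mu^3+3$, respectively. Name the new coordinates $e$ and $c_j^\pm$ $(0\le j\le\mu^3)$, and impose
$$e\le1,\qquad c_j^++\sum_{i<j}c_i^-\le1,\qquad e+c_j^++c_j^-\le1. \tag{5}$$
Equality throughout is equivalent to $e=1$ and $c_j^\pm=\pm2^j$. In that case, each number $1-h$ is a sum of distinct new coordinates, given by its binary expansion. Adding this sum to (4) gives an inequality $w(H[T])\le1$.

Let $\mathcal T$ consist of these sets $T$, the sets for (5), and $\emptyset$. The face of $\Omega(\mathcal T)$ on which (5) is tight is the product of the $M$ polyhedra. Thus every tuple of vertices gives a vertex of $\Omega(\mathcal T)$.

To describe $\mathcal T$, use a table with $M$ rows. It lists each module's index, its block selectors, and the slots to which its $2R$ vectors are routed. The total size is $z=m^{1+o(1)}+O(M+s\kappa)=o(n)$. Since $|U|\le(1-\varepsilon+o(1))n$, Theorem 3.1 applies. ∎

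We use two conventions when constructing modules. First, every unused entry receives the inequality "entry $\le0$" and the value 0.

Second, call an expression $\sum_l x_l^TW_ly_l-h$ a *term*. Let $F_1,\dots,F_L$ be maxima of terms, no two involving the same register. Let $\eta$ be an entry of another register, used in no other constraint. Then
$$\eta+F_1+\dots+F_L\le0 \tag{6}$$
is a system of inequalities of the form (4), one for each choice of terms. We always give $\eta$ the value that makes (6) tight, so every choice of maximizing terms yields a tight inequality. Read as equations, these inequalities determine $\eta$ from the other entries. By subtraction, they also equate any two maximizing terms of the same $F_l$. We call the latter equations *ties*. In this way, a single extra coordinate serves for $L$ ties.

## 4. A MODULE WITH MANY VERTICES

The construction combines the $m!$ orderings of a row with the Möbius inversion behind Lindström's detecting matrices [17].

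**Theorem 4.1.** *There is a succinct module with at least $m^{(3/2-o(1))Rm^2}$ vertices.*

**Proof.** Consider one register $W$. Index its rows $W_Z$ by the subsets $Z\subseteq[\mu]$, and make the invertible change of variables $z_S=\sum_{Z\supseteq S}W_Z$.

Let $|S|\ge2$ and $C=2^{|S|-1}$. Let $Y_1,\dots,Y_C$ be the sets $Y\subseteq S$ with $|S\setminus Y|$ even, ordered by the binary number formed by their first $|S|-1$ membership bits. By inclusion–exclusion,
$$v_{S,i}:=\sum_{Z\cap S=Y_i}W_Z=z_S+\sum_{Y_i\subseteq T\subsetneq S}(-1)^{|T\setminus Y_i|}z_T. \tag{7}$$
For $j\in[m]$, define
$$F_{S,j}(W)=\max\Big\{\sum_{i=1}^c\big(v_{S,i}\cdot y-m^{5|S|}(i-mj^2)\big)\ \Big|\ c\in[C],\ y\in\{0,1\}^m,\ \mathbf 1\cdot y=j\Big\}.$$
The sets of rows summed in (7) are disjoint for different $i$, so this is a maximum of terms.

Put $z_S=0$ for $|S|\le1$. For every other $S$, choose an ordering of the columns and numbers $c_1,\dots,c_m\in\{2,\dots,C\}$. Let $y_j$ indicate the first $j$ columns of the ordering. The equations
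$$v_{S,c_j}\cdot y_j=m^{5|S|}(c_j-mj^2),\qquad j\in[m], \tag{8}$$
determine $z_S$ recursively. We claim that $\|z_S\|_\infty\le2m^{2+5|S|}$, and that the maximizers in $F_{S,j}$ are exactly $(c_j-1,y_j)$ and $(c_j,y_j)$.

Write $\Lambda=m^{5|S|}$. By induction and (7), $\|v_{S,i}-z_S\|_1\le2\Lambda/m$. Put $c_0=0$. In the chosen ordering, the $j$th entry of $z_S/\Lambda$ is then within $4/m$ of
$$-m(2j-1)+c_j-c_{j-1}.$$
Since $0\le c_j\le m/2$, the bound on $z_S$ follows, and successive entries decrease by at least $m-8/m$. Every $v_{S,i}$ is therefore strictly decreasing in this ordering. So $y_j$ is the unique best $y$ for each $c$.

At $y_j$, the $i$th summand in $F_{S,j}$ is within $4\Lambda/m$ of $\Lambda(c_j-i)$. It is positive for $i<c_j$, zero for $i=c_j$ by (8), and negative for $i>c_j$. This proves the claim. The ties are exactly the equations (8), and different choices give different matrices $W$.

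The average of $|S|$ is $\mu/2$, so the number of choices is
$$\prod_{|S|\ge2}m!\,(2^{|S|-1}-1)^m\ \ge\ (m!)^{m-\mu-1}(\sqrt m/4)^{m^2}=m^{(3/2-o(1))m^2}.$$

The module imposes $z_S\le0$ for $|S|\le1$ in each of $W_1,\dots,W_{R-1}$. For $|S|\ge2$, it imposes $\eta_{S,j}+\sum_{l<R}F_{S,j}(W_l)\le0$, where the $\eta_{S,j}$ are distinct entries of $W_R$. Independent choices in the $R-1$ registers give distinct vertices.

The constants have $O(\mu^2)$ bits. They, and the indicator of each row used by a term, are computed from $(S,j,c)$ by circuits of size $\mu^{O(1)}$. Hence the module is succinct. ∎

## 5. MODULES WITH LARGE DENOMINATORS

**Theorem 5.1.** *There is a succinct family of modules with the following property. For every $1\le M'\le M$, one can select $M'$ members that have at least $m^{(1/2-o(1))M'Rm^2}$ tuples of vertices with denominator at least $m^{(1-o(1))M'Rm^2}$.*

A large determinant alone does not produce a large denominator. For example, the inverse of a Hadamard matrix of order $m$ has denominator $m$. We first find many linear systems with large determinants, and then link them in a chain. Finally, we close the chain so that almost the whole determinant survives in the denominator.

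### 5.1. A Piecewise Affine Map

Put $Q=m^3$.

**Lemma 5.2.** *For some $b=(1-o(1))m/\mu^3$, there are a map $\varphi:\mathbb R^b\to\mathbb R^b$ and a set $\mathcal G\subseteq\{-Q,\dots,Q\}^b$ with $|\mathcal G|\ge2^{-O(b)}Q^b$ such that:*

(i) *Each component is a difference $\varphi_i=f_{i0}-f_{i1}$ of two maxima of functions $y\cdot z-h$, with $y\in\{0,1\}^b$, $h\in\mathbb Z$, and $|h|\le m^5$. The tuples $(i,y,h)$ in either maximum have a description of size $m\mu^{O(1)}$.*

(ii) *On each cube $z+[-2,2]^b$ with $z\in\mathcal G$, each maximum is attained by a single affine function, and $\|\varphi\|_\infty\le22Q$.*

(iii) *The Jacobian $E$ on each such cube satisfies $|\det E|\ge m^{(1/2-o(1))b}$ and $\|E^{-1}\|_2\le\sqrt m/2$.*

**Proof.** *Step 1: One function.* Let $N=\lfloor m/\mu^3\rfloor$. By the Gilbert–Varshamov bound [18], there is a binary linear code $\mathcal C$ of length $N+1$, rate at least $1/2$, and minimum distance greater than $N/10+1$.

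Let $X_0,\dots,X_N$ be independent. Each is the sum of a uniform integer in $[-Q,Q]$ and an independent uniform integer in $[-20Q,20Q]$. Put $\chi=\mathbb E\max\{X_0,0\}$. Let $y^*$ maximize $\sum_j y_jX_j$ over $\mathcal C$, with a fixed rule for breaking ties.

On an information set of $\mathcal C$, we may prescribe $y_j=1$ exactly when $X_j>0$. The other positions of this codeword contribute zero in expectation. Hence $\mathbb E\sum_j y^*_jX_j\ge(N+1)\chi/2$. After renumbering the positions, $\mathbb E[y_0^*X_0]\ge\chi/2$.

Let $\mathcal C_0$ and $\mathcal C_1$ consist of the codewords with $y_0=0$ and $y_0=1$, with position 0 deleted. Both are nonempty. For $X=(X_1,\dots,X_N)$, put
$$\psi(X)=\max_{y\in\mathcal C_0}y\cdot X-\max_{y\in\mathcal C_1}y\cdot X.$$
If $|\psi(X)|>21Q$, then $y_0^*$ does not depend on $X_0$, and $\mathbb E[y_0^*X_0\mid X]=0$. In all cases, this conditional expectation is at most $\chi$. Therefore $\Pr[|\psi(X)|\le21Q]\ge1/2$.

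Call $X$ *good* if $|\psi(X)|\le21Q$ and, in both maxima, the best word exceeds all others by more than $2N$. We apply the isolation argument of [20]. If the second condition fails in one of the maxima, then some $X_j$ is within $2N$ of the value at which the best words with $y_j=0$ and $y_j=1$ tie. That value depends only on the other coordinates. The failure probability is thus $O(N^2/Q)$, and $X$ is good with probability at least $0.4$.

At a good point, $\nabla\psi$ is a $0,\pm1$ vector with more than $N/10$ nonzero entries.

*Step 2: The gradients are spread out.* Let $\theta$ be a uniform integer point of $[-20Q,20Q]^N$, and let $\Pi$ be an independent uniform signed permutation matrix. For uniform $z\in\{-Q,\dots,Q\}^N$, the vector $\Pi(z+\theta)$ is distributed as $X$. So, for at least a quarter of all $z$, it is good with probability at least $0.2$ over $(\Pi,\theta)$.

Fix such a $z$. Put $v=\Pi^T\nabla\psi(\Pi(z+\theta))$ in the good case, and $v=0$ otherwise. We claim that
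$$\mathbb E[vv^T]\succeq I/300. \tag{9}$$
Let $J=\{j\mid |z_j+\theta_j|>19Q\}$. The indices belong to $J$ independently, each with probability at most $1/20$. Hence $|J|\le N/15$ with probability $1-o(1)$. If this holds in the good case, $v$ has at least $N/30$ nonzero entries outside $J$.

Condition on $J$ and $\theta_J$. Outside $J$, the coordinates of $z+\theta$ are then independent uniform integers in $[-19Q,19Q]$. Let $\Pi'$ be a signed permutation of these coordinates. Replacing $(z+\theta,\Pi)$ by $(\Pi'(z+\theta),\Pi\Pi'^{-1})$ preserves the conditional distribution and replaces $v$ by $\Pi'v$. The conditional expectation of $vv^T$ is therefore block diagonal, and its block outside $J$ is a multiple of the identity.

Discard the positive semidefinite block on $J$ and average. We find that $\mathbb E[vv^T]$ dominates a diagonal matrix whose $j$th entry is at least
$$\tfrac1{30}\Pr[\text{good},\ |J|\le N/15,\ j\notin J]\ge\tfrac1{30}(0.2-0.05-o(1)).$$
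This proves (9).

*Step 3: Large determinants.* Take independent copies $(\Pi_i,\theta_i)$, $i\in[N]$, and let $V$ have the corresponding vectors $v$ as rows. Expanding the determinant gives
$$\mathbb E[(\det V)^2]=N!\det\mathbb E[vv^T]\ge(N/816)^N.$$
Since $(\det V)^2\le N^N$, we have $|\det V|\ge(\sqrt N/32)^N$ with probability at least $2^{-O(N)}$.

By averaging, we can fix all $(\Pi_i,\theta_i)$ so that this holds for at least $2^{-O(N)}Q^N$ points $z$. At such a point no row of $V$ is zero, so every $\Pi_i(z+\theta_i)$ is good. Thus $V$ is the Jacobian of
$$z\mapsto\big(\psi(\Pi_i(z+\theta_i))\big)_{i\in[N]}, \tag{10}$$
and this map satisfies (ii) at these points.

*Step 4: Small inverses.* For each of these points, choose a square submatrix $E$ of $V$, of any order $b$, that maximizes $|\det E|/(\sqrt N/\mu)^b$. The maximum is at least $(\mu/32)^N$. By Hadamard's inequality, it is at most $\mu^b$. Hence $b=(1-o(1))N$ and $|\det E|\ge(\sqrt N/\mu)^b$.

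Comparing $E$ with its cofactors shows that the entries of $E^{-1}$ have absolute value at most $\mu/\sqrt N$. So $\|E^{-1}\|_2\le\mu\sqrt N\le\sqrt m/2$.

There are at most $4^N$ choices of rows and columns, and $(2Q+1)^{N-b}$ choices for the coordinates of $z$ outside the columns. Fix the most frequent rows and columns, and then the most frequent values of those coordinates. Restricting (10) accordingly gives $\varphi$ and $\mathcal G$ with (ii) and (iii).

It remains to check (i). In both maxima of component $i$, add to each vector $\Pi_i^Ty$ the indicator of the coordinates that $\Pi_i$ negates. This leaves $\varphi_i$ unchanged and makes all slopes 0/1 vectors. Membership in $\mathcal C$ is tested by parity conditions. A table supplies $\theta_i$, the signs, and the settings of a permutation network with $O(N\log N)$ switches [23]. The constant $h$ is a sum of at most $N$ integers of absolute value at most $21Q$. All this has size $m\mu^{O(1)}$. ∎

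### 5.2. Chains

Let $A_0$ be the 0/1 matrix of inner products modulo 2 of the nonzero vectors of $\mathbb F_2^\mu$. It is symmetric, with $A_0^2=\frac m4(I+\mathbf 1\mathbf 1^T)$ and $A_0\mathbf 1=\frac m2\mathbf 1$. Hence its singular values are at least $\sqrt m/2$, and its inverse $\frac2m(2A_0-\mathbf 1\mathbf 1^T)$ has entries $\pm2/m$.

We use $m-1$ rows and $b\lfloor m/b\rfloor$ columns of a register. Their entries form a vector $w\in\mathbb R^u$, where $u=(1-o(1))m^2$. Let $Aw$ be the result of multiplying this submatrix on the left by $A_0$. Cut the rows of $Aw$ into pieces of length $b$, and let $\Phi:\mathbb R^u\to\mathbb R^u$ apply $\varphi$ to each piece. Then
$$\Phi_i(Aw)=F_{i0}(w)-F_{i1}(w),$$
where $F_{i0}$ and $F_{i1}$ are maxima of terms.

Put $\mathcal G^*=\mathcal G^{u/b}$. On a cube $z+[-2,2]^u$ with $z\in\mathcal G^*$, the Jacobian $E^*$ of $\Phi$ is integral and satisfies
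$$|\det E^*|\ge m^{(1/2-o(1))u},\qquad|\det(E^*A)|\ge m^{(1-o(1))u},\qquad\|(E^*A)^{-1}\|_2\le1. \tag{11}$$

Let $L=R-\mu^2=(1-o(1))R$. For integer vectors $\beta_1,\dots,\beta_L$, consider the *chain*
$$w_{l-1}=\Phi(Aw_l)+\beta_l,\qquad l=1,\dots,L. \tag{12}$$
An *orbit* is a solution with $w_0=0$ and $Aw_l\in\mathcal G^*+[0,1)^u$ for all $l\ge1$.

**Lemma 5.3.** *For some $\beta_1,\dots,\beta_L$ with entries in $[-25Q,25Q]$, there are at least $m^{(1/2-o(1))uL}$ orbits.*

**Proof.** We first count the orbits for all $\beta$ together. Suppose that $w_{l-1}$ has been chosen, and take $z\in\mathcal G^*$. On $z+[0,1)^u$, the condition that $w_{l-1}-\Phi(\cdot)$ be integral defines a coset of the lattice $(E^*)^{-1}\mathbb Z^u$. This lattice contains $\mathbb Z^u$ with index $|\det E^*|$, so exactly $|\det E^*|$ points of the cube qualify.

Hence there are at least $\big(2^{-O(u)}Q^um^{(1/2-o(1))u}\big)^L$ orbits in total. In each, $\|w_l\|_\infty\le2(Q+1)$, and so $\|\beta_l\|_\infty\le25Q$. Dividing by the $(50Q+1)^{uL}$ possible choices of $\beta$ proves the lemma. ∎

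Fix such a $\beta$ for the rest of this section.

### 5.3. Closing the Chain

Let $S$ be the shift matrix, with $Se_i=e_{i+1}$ for $i<u$ and $Se_u=0$. For $p,q\in[n^6]$, we replace the condition $w_0=0$ by
$$n^{12}w_0+(qI+pS)w_L=pe_1. \tag{13}$$
The module $\mathcal M(p,q)$ expresses (12) and (13) as follows.

The vectors $w_0,\dots,w_L$ occupy separate registers. Coordinate $i$ of (12) is a tie in
$$\max\{F_{i0}(w_l)+\beta_{l,i},\ F_{i1}(w_l)+w_{l-1,i}\}.$$
For each $i$, we impose (6) once for the maxima with $l$ even and once for those with $l$ odd. The entries $\eta$ fit in two registers.

To multiply a vector $w$ by an integer, use registers $\zeta_j,\zeta_j'$ with the entrywise inequalities
$$\zeta_0+w\le0,\quad \zeta_0'+w\le0,\quad \zeta_{j+1}+\zeta_j+\zeta_j'\le0,\quad \zeta_{j+1}'+\zeta_j+\zeta_j'\le0.$$
At equality, $\zeta_j=-(-2)^jw$. Every integer of absolute value at most $n^{12}$ is a sum of distinct numbers $-(-2)^j$ with $j=O(\log n)$. We use one such group of registers for $w_0$ and two for $w_L$. Each row of (13), with $\le$ in place of $=$, then has the form (4), and we include it.

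Altogether, we use $L+O(\log n)\le R$ registers. The family $\mathcal M(p,q)$ is succinct. Indeed, an inequality needs $O(L)$ copies of the descriptions in Lemma 5.2(i), a row of $A_0$, and one entry of an $m\times m$ table of $O(L\mu)$-bit words that stores $\beta$. This table is the same for all $p$ and $q$.

**Lemma 5.4.** *For all $p,q\in[n^6]$, distinct orbits give distinct vertices of $\mathcal M(p,q)$. At the vertex given by an orbit,*
$$(qI+n^{12}B+pS)\,w_L=pe_1-n^{12}\beta^*. \tag{14}$$
*Here $B$ and $\beta^*$ are integral, depend only on the orbit, and have entries of absolute value at most $n^{O(L)}$. The determinant of the matrix in (14) has absolute value at least $m^{(1-o(1))uL}$.*

**Proof.** Let $\bar w$ be an orbit. Replace $\Phi$ in (12) by its affine pieces at $\bar w$. We obtain integral equations $w_{l-1}=B_lw_l+\beta_l'$, where each $B_l$ is a matrix $E^*A$ as in (11). Composing them gives $w_0=Bw_L+\beta^*$ with $B=B_1\cdots B_L$, and (13) becomes (14).

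Since $w_L=\bar w_L+B^{-1}w_0$, equation (13) can also be written as
$$\big(n^{12}I+(qI+pS)B^{-1}\big)w_0=pe_1-(qI+pS)\bar w_L.$$
By (11), the matrix on the left has all singular values at least $n^{12}-2n^6$. So the solution is unique, and the determinant in (14) has absolute value at least $|\det B|\ge m^{(1-o(1))uL}$.

As $\|\bar w_L\|_2\le3m^4$, the solution has $\|w_0\|_2\le1/m$. By (11) again, $\|w_l-\bar w_l\|_2\le1/m$, and therefore $\|Aw_l-A\bar w_l\|_\infty\le1$. Thus $Aw_l$ stays in the cube of Lemma 5.2(ii), and the maximizing terms are those of $\bar w$. In particular, (12) holds.

Give the auxiliary entries their values at equality. The resulting point is feasible. Its tight inequalities imply the affine chain equations and (13), and they determine the auxiliary entries. Hence it is a vertex. Its maximizing terms determine the affine chain equations, and hence the orbit. ∎

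To choose $q$, we use a device of Erdős (see [11]): for each prime, discard the arguments at which it occurs to the highest power.

**Lemma 5.5.** *Let $g\in\mathbb Z[X]$ be monic of degree $u\ge1$. Let $D\ne0$ be an integer with at most $\omega$ prime divisors, where $\omega\ge1$, and put $\nu=2u\omega$. Then $\gcd(D,g(q))\le\nu^{2u}$ for some $q\in[\nu]$.*

**Proof.** For a prime $\ell$ dividing $D$, extend the valuation $v_\ell$ to a splitting field of $g$. For each root $\alpha$, choose $q_\alpha\in[\nu]$ maximizing $v_\ell(q_\alpha-\alpha)$. The ultrametric inequality gives $v_\ell(q-\alpha)\le v_\ell(q-q_\alpha)$ for all other $q\in[\nu]$.

Discard all the numbers $q_\alpha$, for all $\ell$. At least $\nu/2$ numbers remain. Since $\prod_{q\ne q_\alpha}|q-q_\alpha|$ divides $\nu!$, the sum of $v_\ell(g(q))$ over the remaining $q$ is at most $u\,v_\ell(\nu!)$. The product of the corresponding numbers $\gcd(D,g(q))$ therefore divides $(\nu!)^u$. One of them is at most $(\nu!)^{2u/\nu}\le\nu^{2u}$. ∎

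**Proof of Theorem 5.1.** Take any $M'$-tuple of orbits. We choose $(p,q)$ for one orbit after another. Let $D$ be the common denominator of the vectors $w_L$ obtained so far, initially 1. By (14), each step multiplies $D$ by at most $n^{O(uL)}$. So $\log D=O(n^2\log n)$ throughout, by (3).

For the next orbit, put $C=n^{12}B+pS$ and $v=pe_1-n^{12}\beta^*$, and consider
$$K=\det[v,Cv,\dots,C^{u-1}v].$$
As a polynomial in $p$, column $i$ has leading term $p^ie_i$. Hence $K$ is monic of degree $u(u+1)/2$, and we can choose $p\in[n^4]$ with $K\ne0$. Then $\log|K|=O(Lu^2\log n)=o(n^4)$, so $DK$ has at most $n^4$ prime divisors.

Apply Lemma 5.5 to $DK$ and $g(q)=\det(qI+C)$. It gives $q\in[n^6]$ with
$$\delta:=\gcd(DK,g(q))\le n^{12u}.$$

By (14), $\operatorname{den}(w_L)$ is the order of $v$ in the group $\mathbb Z^u/(qI+C)\mathbb Z^u$, which has $|g(q)|$ elements. On this group, $C$ acts as multiplication by $-q$. The subgroup generated by $v$ therefore contains all $C^iv$. Its index thus divides $K$ as well as $g(q)$, and so it divides $\delta$. Moreover, $\gcd(D,\operatorname{den}(w_L))$ divides $\delta$. Since $L\to\infty$, Lemma 5.4 yields
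$$\operatorname{lcm}(D,\operatorname{den}(w_L))\ge D\,|g(q)|/\delta^2\ge D\,m^{(1-o(1))uL}.$$

After $M'$ steps, the denominator is as claimed, because $uL=(1-o(1))Rm^2$. There are at most $n^{12M'}$ sequences of parameters. By Lemma 5.3, one sequence was chosen for at least $m^{(1/2-o(1))M'Rm^2}$ tuples of orbits. By Lemma 5.4, these give distinct tuples of vertices. ∎

## 6. PROOFS OF THE MAIN RESULTS

**Proof of Theorem 1.1.** Both upper bounds follow from Lemma 2.1. For the lower bounds, fix $0\le t<1$. Take $\varepsilon$ so small that $\vartheta=t(1-\varepsilon)^{-3}+\varepsilon<1$.

Select $\lceil\vartheta M\rceil$ modules by Theorem 5.1, and let the others be copies of the module of Theorem 4.1. The union of the two families is succinct. By (3),
$$m^{MRm^2}=n^{((1-\varepsilon)^3+o(1))d}.$$
Since $\frac32(1-\vartheta)+\frac12\vartheta=\frac32-\vartheta$, Corollary 3.2 gives at least
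$$n^{((3/2-\vartheta)(1-\varepsilon)^3-o(1))d}$$
distinct facets. Each of them has
$$\|a\|_\infty\ge n^{(\vartheta(1-\varepsilon)^3-o(1))d}\ge d\,n^{td}.$$
Letting $\varepsilon\to0$ proves (ii), and then letting $t\to1$ proves (i). No estimate depends on $k$. The statements about $a_0$ follow from Lemma 2.2. ∎

**Proof of Corollary 1.2.** We use the standard bound on the growth of coefficients, which Bogart, Raymond, and Thomas [6] applied to the examples of Alon and Vũ.

The Chvátal closure of $Ax\le b$ is obtained by adding the cuts $y^TAx\le\lfloor y^Tb\rfloor$ with $y\ge0$ and $y^TA$ integral. By taking basic dual solutions, we may assume that $y$ has at most $d$ nonzero entries. By subtracting $\lfloor y\rfloor$, we may assume that they are less than 1. One round thus multiplies the largest absolute coefficient by at most $d\le n^2$.

An integral description of $P_{n,k}$ contains a positive integer multiple of every facet inequality. If the rank is $\rho$, Theorem 1.1(i) therefore gives $n^{2\rho+td}\ge n^{(1-o(1))d}$. ∎

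**Remark.** If the facets of $P$ have $\nu$ distinct positive right-hand sides, their sum is at least $\nu^2/2$. By Lemmas 2.1 and 2.2, $\nu\le2^{O(d)}n^{3d/4}$. So only a vanishing fraction of the positive integers below the largest right-hand side actually occur.

## 7. CONCLUSIONS

We determined, to first order in the exponent, the largest right-hand side of a facet of the clique partitioning polytope and the number of facets above each level $n^{td}$. The restrictions imposed by Hadamard's inequality and by volume turn out to be the only ones at this scale. The same holds for the coefficients of the cut polytope.

The construction uses averaging and says nothing about small $n$. It also leaves open the number of facets whose right-hand side is bounded by a fixed power of $n$, and whether every positive integer up to $n^{(3/4-o(1))d}$ occurs as a right-hand side.
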